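# On Entropy Control under the Softmax Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy bonuses are meant to keep policy gradient methods out of bad local optima. Their theory is mostly tabular, whereas a language model computes its $n$ logits from a hidden vector of width $d\ll n$. We determine, up to logarithmic factors, how wide a fixed linear output head must be for a bonus to do this job.

Consider one decision step, token probabilities at least $n^{-22}$, and rewards with at most $m$ nonzero entries. We prove that every fixed, reward-independent bonus traps gradient flow for some reward and initialization unless $d=\Omega(m/\log^2n)$. Conversely, a new grouped entropy bonus leaves no such trap on a suitable head of width $O(m\log(en/m))$. The Shannon bonus needs $d=\Omega(n/\log n)$ already for $m=2$, whatever its coefficient. For one correct token and a Gaussian head with $n^\gamma\le d\le n^{1-\gamma}$, it creates a bad local maximum exactly when its coefficient crosses $(e+o(1))d/n$.

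For longer responses with few viable tokens per prefix, the grouped bonus gives polynomial iteration complexity on random heads of width logarithmic in $n$. This result assumes exact updates of a separate hidden vector at every prefix.

## 1 Introduction

Policy gradient methods can settle on a mediocre response before they learn a better one. The usual remedy is an entropy bonus (Williams & Peng, 1991), which is credited with smoothing the objective (Ahmed et al., 2019). For tabular softmax policies, every stationary point of the regularized objective is indeed globally optimal (Mei et al., 2020).

In reinforcement learning for large language models (LLM-RL), however, the bonus often brings little (Cui et al., 2025; Shen, 2025). Shen attributes this to the large vocabulary and the scarcity of good tokens. His tabular bound has a bias of at most $\lambda H\log n$, for coefficient $\lambda$, horizon $H$ and vocabulary size $n$. He proposes clamping the entropy to the most likely tokens. He leaves open the theory of clamping, and whether grouping tokens or regularizing in representation space would do better.

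A tabular model hides a second effect of a large vocabulary. The logits of an LLM lie in a subspace whose dimension $d$ is far below $n$, so raising one token disturbs many others. A bonus that resists these disturbances can outweigh the reward of the token being raised.

This paper asks when any bonus can overcome that effect. There are two contributions.

- **Limits on every bonus.** For any fixed head and any fixed, reward-independent bonus, some reward supported on about $d\log^2n$ tokens creates a trap. This covers clamped entropies, KL penalties and regularizers in representation space. For the Shannon bonus, two rewarded tokens suffice once $n\gg d\log n$. With one rewarded token and a Gaussian head, we find the exact threshold for its coefficient.
- **A bonus that meets the limit.** The grouped entropy sees unlikely tokens only through their total mass. On random heads of nearly minimal width, a small gradient then implies near-optimality for every sparse reward. The reward need not be linear in the token embeddings.

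The table concerns one decision step with probabilities at least $n^{-22}$. It gives the least width that avoids all traps of suboptimality $1/10$ or more (Corollary 1).

| Rewards | Bonus | Width |
|---|---|---|
| At most $m$ nonzero entries | Best possible | $\Omega(m/\log^2n)$ and $O(m\log(en/m))$ |
| Arbitrary | Best possible | $\Omega(n/\log^2n)$ |
| At most two nonzero entries | Shannon, best coefficient | $\Omega(n/\log n)$ |
| At most two nonzero entries | Grouped entropy | $O(\log n)$ |

### 1.1 Related works

**Regularized policy gradient.** For tabular policies, the log barrier gives polynomial guarantees (Agarwal et al., 2021), as does a Tsallis regularizer with a matching parameterization (Labbi et al., 2026). For log-linear policies, Chen et al. (2026) prove global convergence with an entropy bonus when the regularized action values are linear in the features. Huang et al. (2026) obtain guarantees in terms of base-model coverage by repeatedly resetting a KL reference. Their objective changes during training, so our lower bounds do not apply to it.

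**Policy gradient without realizability.** Restricted policy classes can have bad local optima (Bhandari & Russo, 2024). Mei et al. (2023) and Lin et al. (2025) prove convergence of unregularized log-linear policy gradient under feature conditions that include preserving the order of the rewards. Our lower bound holds for all heads and all bonuses. Our upper bound uses one head for all sparse rewards and assumes no order preservation.

**The softmax bottleneck.** Yang et al. (2018) identified the rank of the head as a limit on expressiveness. Zucchet et al. (2026) study the width needed to represent distributions with small support. Godey & Artzi (2026) argue that the head also obstructs gradients in likelihood training, a claim examined critically by Murugan (2026). We study regularized reward maximization, where the optimal policy is a single token and is easy to represent.

**Proof techniques.** The first step of Theorem 1 adapts the sliding-paraboloid argument from elliptic equations (see Caffarelli & Cabré, 1995). Lemma 1 combines a standard rank inequality (see Alon, 2009) with subsampling, in the spirit of Clarkson et al. (2019). The positive results use the neighborliness of random polytopes (Donoho & Tanner, 2005).

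## 2 Preliminaries

We first describe a single decision step. Longer responses are treated in Section 4.3.

**Heads and policies.** The vocabulary has $n$ tokens. A *head* of width $d\ge1$ is a matrix $W\in\mathbb R^{n\times d}$ with rows $w_a$. A hidden vector $h\in\mathbb R^d$ gives the policy
$$\pi_h(a)=\frac{\exp\langle w_a,h\rangle}{\sum_{a'}\exp\langle w_{a'},h\rangle}.$$
The head is fixed and $h$ is trained. We rescale so that $\|w_a\|\le1$. We also assume that $Wu$ is nonconstant for $u\ne0$, since otherwise the width can be reduced. Width $n-1$ is the tabular case.

For $B>\log n$, let
$$\Omega_B=\{h:\pi_h(a)\ge e^{-B}\text{ for all }a\}.$$
This set is compact. It is convex because each $\log\pi_h(a)$ is concave.

**Regularized objectives.** A reward $r\in[0,1]^n$ is *$m$-sparse* if it has at most $m$ nonzero entries. The *gap* of a policy $\pi$ is $\max_ar_a-\langle r,\pi\rangle$.

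A *bonus* is any function $R:\mathbb R^d\to\mathbb R\cup\{-\infty\}$ that is bounded above and finite somewhere. It may depend on the head, on $m$ and on a base model, but not on $r$. The objective is
$$G(h)=\langle r,\pi_h\rangle+R(h).$$
Working *on $\Omega_B$* means that $R=-\infty$ outside $\Omega_B$. The Shannon bonus is $\lambda\mathcal H(\pi_h)$, where $\mathcal H(\pi)=-\sum_a\pi_a\log\pi_a$.

**Traps.** A closed subset $X$ of the open probability simplex is a *trap* if some $h_0$ with $\pi_{h_0}\in X$ satisfies
$$G(h_0)>\sup\{G(h):\pi_h\in\partial X\},$$
where $\sup\emptyset=-\infty$. It is an *$\eta$-trap* if every policy in $X$ has gap at least $\eta$.

No continuous path from $h_0$ along which $G$ is nondecreasing can leave a trap. This includes gradient flow and natural gradient flow. If $R$ is continuous on $\Omega_B$, then maximizing $G$ over a trap on $\Omega_B$ gives a local maximizer.

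## 3 A theory of entropy bonuses under the softmax bottleneck

This section gives the negative results, first for arbitrary bonuses and then for the Shannon entropy. All proofs are in the appendix.

**Theorem 1 (Limit on every bonus).** Fix a head of width $d$, a bonus $R$, a set $S$ of tokens, $B\ge1$ and $\varepsilon\in(0,1/4]$. There are a reward $r^0\in[0,\varepsilon]^n$ supported on $S$ and a point $h_0$ that maximizes $\langle r^0,\pi_h\rangle+R(h)$ to within $e^{-B}$, with the following property.

Write $p=\pi_{h_0}$. For $b\in S$, let $r$ be $r^0$ with its $b$-th entry raised to $1$, and let $X_b=\{\pi:\pi_b\le e\,p_b\}$. For all but at most
$$1800\,(d+1)(B+1)^2/\varepsilon$$
tokens $b\in S$, every policy in $X_b$ has gap at least $1-2\varepsilon$, and:

(I) If $p_b\ge e^{-B}$, then $X_b$ is a trap, with $G\le G(h_0)-p_b$ on its boundary.

(II) If $p_b<e^{-B}$, then $G\le G(h_0)+3e^{-B}$ throughout $X_b$.

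On $\Omega_B$, only case (I) occurs.

Thus every bonus has an optimum from which almost no token of a large set $S$ can be learned, even when that token becomes by far the best. The obstacle is not representation. By Proposition 2 below, a random head of width $O(\log n)$ can give any token probability $1-1/n$ within $\Omega_{7\log n}$.

Unbounded logits do not remove the obstacle. The set $X_b$ contains the policies with $\|h-h_0\|\le1/2$. If gradient flow from $h_0$ reaches $\partial X_b$ at time $T$ in case (II), then
$$\tfrac14\le T\int_0^T\|\dot h\|^2\le3e^{-B}T.$$
Take $|S|=m$ with $m/d$ large, and $B$ of order $\sqrt{m/d}$. For every smooth bonus, some $m$-sparse reward and initialization then force an escape time of $\exp(\Omega(\sqrt{m/d}))$.

The Shannon bonus fails on much simpler rewards.

**Theorem 2 (Shannon bonus on any head).** Let $R=\lambda\mathcal H(\pi_h)$.

(I) Let $\lambda>0$. For all but at most $87(d+1)/\lambda$ tokens $b$, the set $\{\pi:\pi_b\le e/n\}$ is a trap for the indicator reward $\mathbf 1_b$.

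(II) Let $B>\log n$ and $n>1800(d+1)B$. For every $\lambda\ge0$, some $2$-sparse reward has a $1/10$-trap on $\Omega_B$.

Without the bonus, the objective in (I) is log-concave, so all its local maxima are global. Whenever the head can represent $b$, the trap is therefore created by the bonus. For random heads we can locate its onset exactly.

**Theorem 3 (Sharp threshold).** Fix $\gamma\in(0,1/2)$ and $c>0$. Let $n\to\infty$ with $n^\gamma\le d\le n^{1-\gamma}$, and let $W$ have i.i.d. centered Gaussian entries. Take $r=\mathbf 1_b$ for a fixed token $b$, and the Shannon bonus on $\mathbb R^d$ with $\lambda=cd/n$. With probability tending to one:

(I) If $c<e$, every stationary point has $\pi_h(b)\ge1-o(1)$.

(II) If $c>e$, there is a local maximizer with $\pi_h(b)\le3/n$.

(III) Replace $\mathcal H$ by the entropy of the renormalized top $k$ tokens, where $k\ge\alpha n$ for a fixed $\alpha\in(0,1]$. If $c\ge400/\alpha^2$, there is again a local maximizer with $\pi_h(b)\le3/n$.

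**The safe coefficient scales as $d/n$.** The tabular bias bound only asks for $\lambda\ll1/\log n$. In (II) that bias tends to zero, yet an exact stationary point has gap $1-o(1)$. So Proposition 2 of Shen (2025) does not extend to narrow heads with any positive constant. Part (III) concerns his clamped entropy: keeping a fixed fraction of the vocabulary still produces bad local maxima at coefficients of order $d/n$.

Training the head need not help, because other queries share it.

**Proposition 1 (Trainable head).** Let $R$ be a permutation-invariant function of the policy that is continuous and strictly concave on the simplex and $C^1$ in its interior. Suppose a query has a trap on $\Omega_B$ for a head $W$. Then finitely many other queries, with suitable rewards and initial hidden vectors, can be added so that the following holds. If the head and all hidden vectors move continuously, all probabilities stay at least $e^{-B}$, and the total regularized objective never decreases, then the original query stays in its trap.

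## 4 Grouped entropy: a bonus for narrow heads

We introduce the bonus, state its guarantee, and then give an algorithm for longer responses.

### 4.1 Entropy with grouped unlikely tokens

The Shannon entropy penalizes every uneven distribution of mass among unlikely tokens. A narrow head cannot raise one token without creating such unevenness. We therefore use an entropy that is linear on small probabilities.

Fix $m$ and $\lambda\in(0,1/2]$, set $t=\lambda/(8m)$, and define
$$N(\pi)=\sum_af(\pi_a),\qquad f(x)=\begin{cases}x,&x\le t,\\2t-t^2/x,&x>t.\end{cases}\tag{Grouped entropy}$$
The function $N$ is concave and takes values in $[t,1]$. Tokens below $t$ enter only through their total mass. Each token contributes at most $2t$, so the rewarded tokens together contribute at most $\lambda/4$.

The bonus is
$$R(h)=\lambda\log N(\pi_h)-\rho\Psi(h),\qquad \Psi(h)=\log\sum_a\frac1{\pi_h(a)},\qquad\rho=\frac\lambda4\Big(\frac tn\Big)^8.\tag{4.1}$$
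The logarithm acts as an adaptive coefficient $\lambda/N$, which grows when the grouped entropy falls. The term $\rho\Psi$ keeps every token alive, but is too weak to block a rewarded one. Note that $R\le0$.

### 4.2 Small gradients imply near-optimality

Write $\operatorname{osc}(x)=\max_ax_a-\min_ax_a$. A head is *$(M,L)$-neighborly* if both of the following hold.

- For every nonempty set $P$ of at most $M$ tokens, some $Wu$ equals, up to an additive constant, $0$ on $P$ and a value in $[-3,-1]$ at each other token.
- For all $u$, we have $\|u\|\le L\operatorname{osc}(Wu)$.

The next fact is a standard consequence of compressed sensing.

**Proposition 2 (Random heads).** There are absolute constants $c,C>0$ with the following property. If $1\le M\le n/2$ and $CM\log(en/M)\le d\le n/4$, then a matrix with i.i.d. $\mathcal N(0,1/(4d))$ entries is an $(M,C\sqrt d)$-neighborly head with probability at least $1-Ce^{-cd}$.

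**Theorem 4 (Bound for the grouped bonus).** Let the head be $(9m/\lambda,L)$-neighborly, let $R$ be given by (4.1), and put $\tau=\rho/(13L)$. For every $m$-sparse reward:

(I) If $\|\nabla G(h)\|\le\tau$, then $\pi_h$ has gap at most $2\lambda$, and $R(h)\ge-\lambda(1+\log(1/t))$.

(II) If $B>7\log(n/t)$, then every local maximizer on $\Omega_B$ has gap at most $2\lambda$.

The tolerance $\tau$ is polynomially small and does not depend on the policy. The bias $2\lambda$ does not depend on the vocabulary. Together with Section 3, this determines the necessary width up to logarithmic factors.

**Corollary 1 (Necessary and sufficient width).** Let $n\ge200$, $1\le m\le n$ and $B=22\log n$. Let $d^*$ be the least width at which some head and some bonus on $\Omega_B$ have no $1/10$-trap for any $m$-sparse reward. For absolute constants $c,C>0$,
$$\frac{c\,m}{\log^2n}\le d^*\le C\,m\log\frac{en}m.$$
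If only Shannon bonuses are allowed and $m\ge2$, the width must be at least $cn/\log n$.

Sparsity of the reward is thus what allows a narrow head to be regularized successfully.

### 4.3 Algorithm

Now let responses have $H$ tokens and a terminal reward in $[0,1]$. Each prefix $s$ has its own hidden vector $h_s$, and all prefixes share the head. A token $a$ is *viable* at $s$ if $sa$ has a completion with positive reward. Write $V^\pi(s)$ for the expected reward from $s$, and $V^*(s)$ for its maximum over all policies.

> **Algorithm 1: Policy gradient with grouped entropy.** Repeat:
>
> 1. Set $U(s)$ equal to the reward at each complete response $s$.
> 2. Working backward through the prefixes, set $G_s(h)=\sum_a\pi_h(a)U(sa)+R(h)$ and $U(s)=\max\{0,G_s(h_s)\}$.
> 3. At every prefix, update $h_s\leftarrow h_s+\frac1{16}\nabla G_s(h_s)$.

For $H=1$ this is plain gradient ascent on $G$. For $H>1$, clipping at zero keeps the vectors $(U(sa))_a$ sparse.

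**Theorem 5 (Global convergence).** Use the head, bonus and $\tau$ of Theorem 4, and suppose each prefix has at most $m$ viable tokens. Start from any hidden vectors $h_s^0$, and put $\Gamma=\max_s|R(h_s^0)|$. After any number $J\ge32H(1+\Gamma)/\tau^2$ of iterations, every query $s_0$ satisfies
$$V^*(s_0)-V^{\pi^J}(s_0)\le\lambda H\Big(3+\log\frac{8m}\lambda\Big).$$

The iteration count is polynomial in $n,H,L,\Gamma$ and $1/\lambda$. Its exponents are large and have not been optimized. Each iteration is an exact sweep over all prefixes, so this is not a sample complexity bound.

## 5 Conclusion and future directions

For a fixed linear head and polynomially bounded probabilities, a bonus can remove all traps only when the width is comparable to the number of rewarded tokens, up to logarithms. The grouped entropy attains this limit. The Shannon entropy needs a width comparable to the whole vocabulary.

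These results concern the objective, and we report no experiments. The constants in Theorems 1 and 2 are too large to apply at present model sizes. At $d/n=0.01$, the threshold of Theorem 3 is about $0.027$, above the coefficients used by Shen (2025), so we do not claim that it explains those runs. The traps can also be shallow, and sampling noise or a changing bonus may cross them. Natural next steps are to bound such escape times, to close the logarithmic gap in Corollary 1, and to treat hidden vectors that share network parameters.

## A Appendix

### A.1 Additional notation

Write $\chi(z)=\min(z^2,1)$. If a function of $\pi$ has partial derivatives $v_a$, its gradient in $h$ is $W^\top g$, where
$$g_a=\pi_a\big(v_a-\langle\pi,v\rangle\big).$$
We call $g$ the *logit gradient*. Its entries sum to zero.

For two policies $\pi,p$ of the same head, the vector $\log(\pi/p)$ lies in
$$E=\operatorname{range}(W)+\operatorname{span}(\mathbf 1),\qquad\dim E=d+1.$$

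### A.2 Preliminary lemmas

The first lemma says that few tokens can be moved without disturbing many others.

**Lemma 1 (Few tokens are cheap).** Let $I$ be a set of tokens with weights $p_a\in[e^{-B},1]$. Call $b\in I$ *$T$-cheap* if some $z\in E$ satisfies
$$z_b=1,\qquad\sum_{a\in I}p_a\chi(z_a)\le Tp_b.$$
At most $8eT(d+1)(B+1)$ tokens are $T$-cheap. If the weights are equal, at most $8T(d+1)$ are.

*Proof.* Suppose first that the weights are equal, and that $\ell$ tokens $b$ are cheap, with witnesses $z^b$. We may assume $T\ge1$, since otherwise $\ell=0$.

Keep each cheap token independently with probability $1/(2T)$. Given that $b$ is kept, the sum of $\chi(z^b_a)$ over the other kept tokens has mean at most $1/2$. It is therefore below $1$ with probability at least $1/2$. Hence there is a set $I'$ of at least $\ell/(4T)$ cheap tokens with
$$\sum_{a\in I'\setminus\{b\}}\chi(z^b_a)<1\qquad\text{for all }b\in I'.$$
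Each term in these sums is below $1$, so it equals $(z_a^b)^2$.

The matrix $Z=(z^b_a)_{b,a\in I'}$ thus has trace $|I'|$, rank at most $d+1$, and $\|Z\|_F^2\le2|I'|$. The trace is at most the sum of the singular values, so Cauchy–Schwarz gives $|I'|^2\le(d+1)\|Z\|_F^2$. Hence $|I'|\le2(d+1)$ and $\ell\le8T(d+1)$.

For general weights, split $I$ into at most $B+1$ classes within which the weights differ by a factor of at most $e$. A $T$-cheap token is $eT$-cheap for equal weights on its class. ∎

**Lemma 2 (Elementary bounds).** For real $z$, $p\ge\delta>0$ and $q=pe^z$,
$$ze^z-e^z+1\ge\frac{\chi(z)}4,\qquad e^z-1-z\ge\frac{\chi(z)}3,\qquad\int_p^q\frac{q-x}{x+\delta}\,dx\ge\frac{p\,\chi(z)}{20}.$$
In particular, any two policies satisfy $\mathrm{KL}(\pi\|p)\ge\frac14\sum_ap_a\chi(\log(\pi_a/p_a))$.

*Proof.* Each left side increases as $z$ moves away from $0$, so assume $|z|\le1$.

The first two equal $z^2\int_0^1xe^{xz}dx$ and $z^2\int_0^1(1-x)e^{xz}dx$. These integrals increase in $z$. At $z=-1$ they equal $1-2/e>1/4$ and $1/e>1/3$.

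For the third, $x+\delta\le(e+1)p$ and $|e^z-1|\ge(1-1/e)|z|$. The integral is therefore at least $pz^2(1-1/e)^2/(2e+2)\ge pz^2/20$. ∎

**Lemma 3 (Gradient of the grouped entropy).** Let $r$ be $m$-sparse, and let $g$ be the logit gradient of $\langle r,\pi\rangle+\lambda\log N(\pi)$. Put $\mu=\|g\|_1/2$ and $A=\log(n/t)$. Then:

(i) $g$ has at most $9m/\lambda$ positive entries or at most $9m/\lambda$ negative entries.

(ii) $\langle g,\log\pi\rangle\le\frac32A\mu$.

(iii) $g_b\ge\pi_b(r_b-\langle r,\pi\rangle-\lambda)$ for every $b$.

*Proof.* We have $0\le f'\le1$, $f(x)\le\min(x,2t)$ and $xf'(x)\le f(x)$. Hence
$$g_a=\pi_a\Big(r_a+\frac\lambda Nf'(\pi_a)-\Lambda\Big),\qquad\Lambda=\langle r,\pi\rangle+\frac\lambda N\sum_a\pi_af'(\pi_a)\le\langle r,\pi\rangle+\lambda.$$
This gives (iii).

Let $S$ be the support of $r$, and put $\omega=\lambda/N-\Lambda$. If $a\notin S$ and $\pi_a\le t$, then $g_a=\pi_a\omega$, so these entries share one sign. At most $m+1/t\le9m/\lambda$ entries remain. This proves (i).

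For (ii), the negative entries of $g$ sum to $-\mu$, and
$$\langle g,\log\pi\rangle\le\sum_{a:\,g_a<0}|g_a|\log(1/\pi_a).$$
Tokens with $\pi_a\ge t/n$ contribute at most $A\mu$. The other tokens have $g_a\ge\pi_a\omega$, so they contribute nothing if $\omega\ge0$.

Suppose $\omega<0$. Since $x\log(1/x)$ increases on $(0,t/n]$, those tokens contribute at most $|\omega|tA$. Also $\lambda/N<\Lambda\le2$, so $N>\lambda/2=4mt$. The tokens in $S$ contribute at most $2mt$ to $N$, so $\pi(S^c)\ge2mt\ge2t$. Every $a\notin S$ has $g_a\le\pi_a\omega$, which gives $\mu\ge2t|\omega|$. Thus $|\omega|tA\le A\mu/2$. ∎

**Lemma 4 (Ascent).** For the bonus (4.1) and any $r\in[0,1]^n$,
$$G\big(h+\tfrac1{16}\nabla G(h)\big)\ge G(h)+\tfrac1{32}\|\nabla G(h)\|^2.$$

*Proof.* Move along a line with unit direction $u$, and put $\xi=Wu-\langle\pi,Wu\rangle\mathbf 1$. Then $|\xi_a|\le2$, and
$$\dot\pi_a=\pi_a\xi_a,\qquad\ddot\pi_a=\pi_a\big(\xi_a^2-\mathbb E_\pi\xi^2\big).$$
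So $|\dot\pi_a|\le2\pi_a$ and $|\ddot\pi_a|\le4\pi_a$.

The function $f'$ is Lipschitz and $x^2|f''(x)|\le2f(x)$ for $x\ne t$. Hence $|\dot N|\le2N$, and $|\ddot N|\le12N$ almost everywhere. Moreover,
$$\Psi(h)=\log\sum_ae^{(Wh)_a}+\log\sum_ae^{-(Wh)_a},\tag{A.1}$$
so $\ddot\Psi$ is a sum of two variances, each at most $1$. Altogether $|\ddot G|\le4+16\lambda+2\rho\le16$, which gives the claim. ∎

### A.3 Proofs for Section 3

#### A.3.1 Proof of Theorem 1

Put $\delta=e^{-B}$ and $\kappa=\varepsilon/(B+1)$, and define the bounded convex function
$$F(\pi)=\sum_{a\in S}\int_0^{\pi_a}\log(1+x/\delta)\,dx.$$
Choose $h_0$ to maximize $R(h)+\kappa F(\pi_h)$ to within $\delta$, and let $r^0=\kappa\nabla F(p)$. This reward is supported on $S$. Its entries lie in $[0,\varepsilon]$ because $\log(1+e^B)\le B+1$.

For every $h$, writing $\pi=\pi_h$, the choice of $h_0$ gives
$$\langle r^0,\pi-p\rangle+R(h)-R(h_0)\le\delta-\kappa D(\pi),\tag{A.2}$$
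where
$$D(\pi)=F(\pi)-F(p)-\langle\nabla F(p),\pi-p\rangle=\sum_{a\in S}\int_{p_a}^{\pi_a}\frac{\pi_a-x}{x+\delta}\,dx.$$
Each term of $D$ is nonnegative, so $h_0$ is within $\delta$ of optimal for $r^0$.

Now raise $r^0_b$ to $1$. For $\pi\in X_b$, (A.2) gives
$$G(h)-G(h_0)\le\delta-\kappa D(\pi)+(e-1)p_b.\tag{A.3}$$
This proves (II).

Let $I=\{a\in S:p_a\ge\delta\}$. Discard the $(80/\kappa)$-cheap tokens of $I$, and all tokens with $p_b>\varepsilon/e$. By Lemma 1, the number discarded is at most
$$\frac{640e(d+1)(B+1)^2+e}\varepsilon\le\frac{1800(d+1)(B+1)^2}\varepsilon.$$
For each remaining $b$, every $\pi\in X_b$ has $\langle r,\pi\rangle\le\varepsilon+\pi_b\le2\varepsilon$.

Suppose also that $b\in I$ and $\pi\in\partial X_b$. Then $z=\log(\pi/p)\in E$ has $z_b=1$. Since $b$ is not cheap, Lemma 2 gives
$$\kappa D(\pi)\ge\frac\kappa{20}\sum_{a\in I}p_a\chi(z_a)>4p_b.$$
As $\delta\le p_b$, (A.3) yields $G(h)-G(h_0)\le(e-4)p_b\le-p_b$. This proves (I). On $\Omega_B$ we have $h_0\in\Omega_B$, so $I=S$. ∎

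#### A.3.2 Proof of Theorem 2

**Part (I).** Take $h_0=0$, so that $p$ is uniform. If $\pi_h(b)=e/n$, then $z=\log(n\pi_h)\in E$ has $z_b=1$. By Lemma 2,
$$G(h)-G(0)=\frac{e-1}n-\lambda\,\mathrm{KL}(\pi_h\|p)\le\frac1n\Big(e-1-\frac\lambda4\sum_a\chi(z_a)\Big).$$
This is at most $-1/n$ unless $b$ is $(4e/\lambda)$-cheap. By Lemma 1, at most $32e(d+1)/\lambda\le87(d+1)/\lambda$ tokens are.

**Part (II).** If $\lambda\ge1/(20B)$, part (I) excludes fewer than $n$ tokens, and its trap remains one on $\Omega_B$. So let $\lambda<1/(20B)$, and fix a token $o$. If $\pi_h(o)<0.9$ throughout $\Omega_B$, then $\{\pi_o\le0.9\}$ is a $1/10$-trap for $\mathbf 1_o$.

Otherwise, let $h_0$ maximize $G_0(h)=\frac12\pi_h(o)+\lambda\mathcal H(\pi_h)$ on $\Omega_B$, and put $p=\pi_{h_0}$. Since $\lambda\log n\le0.05$, we have $p_o\ge0.8$.

The logit gradient of $G_0$ at $h_0$ is $g_a=p_a(v_a-\langle p,v\rangle)$, where $v=\frac12\mathbf 1_o-\lambda\log p$. Here $\langle p,v\rangle\ge0.4$, while $v_a\le\lambda B\le0.05$ for $a\ne o$. Thus $g_a\le-p_a/3$ for $a\ne o$.

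For $h\in\Omega_B$ and $\pi=\pi_h$, put $y_a=\log(\pi_a/p_a)-\log(\pi_o/p_o)$. Then $y\in E$ and $y_o=0$. First-order optimality on the convex set $\Omega_B$ gives $\langle g,y\rangle\le0$. Also $G_0(h)=\langle\pi,v\rangle-\lambda\mathrm{KL}(\pi\|p)$. Using $\sum_ag_a=0$ and Lemma 2, we obtain
$$G_0(h)-G_0(h_0)\le\frac{\pi_o}{p_o}\sum_ag_ae^{y_a}\le\frac{\pi_o}{p_o}\sum_{a\ne o}g_a(e^{y_a}-1-y_a)\le-\frac{\pi_o}{9p_o}\sum_{a\ne o}p_a\chi(y_a).$$

By Lemma 1, at most $72e^2(d+1)(B+1)<n-1$ tokens of $I=\{a:a\ne o\}$ are $9e$-cheap. Choose $b\in I$ that is not, and set
$$r=\tfrac12\mathbf 1_o+\mathbf 1_b,\qquad X=\{\pi:\pi_b/\pi_o\le e\,p_b/p_o\}.$$
On $\partial X$ we have $y_b=1$, so $G_0(h)-G_0(h_0)\le-ep_b\pi_o/p_o=-\pi_b$. Hence $G(h)-G(h_0)\le-p_b$ there.

Throughout $X$ we have $\pi_b\le e/4$, so $\langle r,\pi\rangle\le(1+\pi_b)/2<0.9$. Thus $X$ is a $1/10$-trap. ∎

#### A.3.3 Proof of Theorem 3

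The claims are invariant under rescaling $W$, so take standard Gaussian entries. Put $u=w_b/\|w_b\|$ and $\xi=Wu$. With probability tending to one, the following hold for an absolute constant $C$.

1. Uniformly in $a$, $\|w_a\|=(1+o(1))\sqrt d$. Also $\xi_a^2\le3\log n$ for all $a\ne b$.
2. $\|W^\top W/n-I\|=o(1)$ and $\|\frac1n\sum_aw_a\|\le2\sqrt{d/n}$.
3. Every slab of width $x$ in $\mathbb R^d$ contains a fraction at most $x/2+C\sqrt{d/n}$ of the rows.
4. $\|Wh\|_3\le C(n^{1/3}+\sqrt d)\|h\|$ for all $h$.

These are, respectively, Gaussian tail bounds, singular value bounds, the VC uniform deviation bound and Chevet's inequality (Vershynin, 2018, Chapters 3, 4 and 8). Throughout, write $\theta=Wh$.

**Part (I).** At a stationary point, every $\zeta\in\operatorname{range}(W)$ satisfies
$$\pi_b(\zeta_b-\mathbb E_\pi\zeta)=\lambda\operatorname{Cov}_\pi(\theta,\zeta).\tag{A.4}$$
Let $\nu$ be $\pi$ conditioned on $a\ne b$, and put
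$$q=\pi_b,\quad y=nq,\quad x=\theta_b-\mathbb E_\pi\theta,\quad\sigma^2=\operatorname{Var}_\pi\theta,\quad D=\xi_b-\mathbb E_\nu\xi.$$
Then $x=\log q+\mathcal H(\pi)\le\log y$, and $D=(1+o(1))\sqrt d$ by fact 1.

Taking $\zeta=\theta$ and $\zeta=\xi$ in (A.4) gives
$$qx=\lambda\sigma^2,\qquad q(1-q)D=\lambda\operatorname{Cov}_\pi(\theta,\xi).$$
The second identity forces $\sigma>0$, so $x>0$ and $y>1$. Square it, apply Cauchy–Schwarz, and use $\operatorname{Var}_\pi\xi=(1-q)(qD^2+\operatorname{Var}_\nu\xi)$. This yields $qD^2(1-q-\lambda x)\le\lambda x\operatorname{Var}_\nu\xi$, and hence
$$\frac y{\log y}\,(1-q-\lambda x)\le(c+o(1))\operatorname{Var}_\nu\xi.\tag{A.5}$$

Fix $\eta>0$ and suppose $q\le1-\eta$. We have $\lambda x\le\lambda\log n=o(1)$ and $\operatorname{Var}_\nu\xi\le3\log n$. So (A.5) gives $y=O(\log^2n)$. Thus $q=o(1)$ and $\sigma^2=yx/(cd)=\tilde O(1/d)$, where $\tilde O$ hides powers of $\log n$.

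We next show that $\pi$ is nearly uniform. Put $\bar\theta_a=\theta_a-\mathbb E_\pi\theta$, so that $\pi_a=qe^{\bar\theta_a-x}$. By Chebyshev's inequality, the set $I=\{a:|\bar\theta_a|\le2\sigma\}$ has mass at least $3/4$. Each of its tokens has probability at most $3q/2$, so $|I|\ge n/(2y)$.

The rows indexed by $I$ lie in a slab of width $4\sigma/\|h\|$. Fact 3 therefore gives $\|h\|\le8y\sigma=\tilde O(d^{-1/2})$, and fact 2 gives $\frac1n\sum_a\theta_a^2=\tilde O(1/d)$. Some $a\in I$ then has $|\theta_a|=\tilde O(d^{-1/2})$. It follows that $|\mathbb E_\pi\theta|=\tilde O(d^{-1/2})$ and $\frac1n\sum_a\bar\theta_a^2=\tilde O(1/d)$.

Consequently $I'=\{a:|\bar\theta_a|\le d^{-1/4}\}$ has $(1-o(1))n$ elements and mass $1-\tilde O(d^{-1/2})$. Its tokens have equal probabilities up to a factor $1+o(1)$, so each has probability at most $(1+o(1))/n$. By facts 1 and 2,
$$\operatorname{Var}_\nu\xi\le\frac{1+o(1)}n\sum_a\xi_a^2+\tilde O(d^{-1/2})=1+o(1).$$
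Now (A.5) gives $y/\log y\le c+o(1)$. But $y/\log y\ge e$ for all $y>1$, which contradicts $c<e$.

**Part (II).** Consider the ball $\|h\|\le d^{-1/2}$. By facts 1, 2 and 4, uniformly on this ball, $\|\theta\|_\infty\le2$ and
$$\Big(\frac1n\sum_a\theta_a\Big)^2=o(1/d),\qquad\frac1n\sum_a\theta_a^2=\|h\|^2+o(1/d),\qquad\frac1n\sum_a|\theta_a|^3=o(1/d).$$
Expanding the exponentials to second order gives
$$\log n-\mathcal H(\pi_h)=\frac{\sum_a\theta_ae^{\theta_a}}{\sum_ae^{\theta_a}}-\log\Big(\frac1n\sum_ae^{\theta_a}\Big)=\tfrac12\|h\|^2+o(1/d).$$
With $v=\sqrt d\,h$, we also have $n\pi_h(b)=e^{\langle u,v\rangle}+o(1)\le3$. Therefore, uniformly for $\|v\|\le1$,
$$n\big(G(h)-\lambda\log n\big)=e^{\langle u,v\rangle}-\tfrac c2\|v\|^2+o(1).$$
On the sphere $\|v\|=1$, this is at most $e-c/2+o(1)$. The function $x\mapsto e^x-cx^2/2$ has derivative $e-c<0$ at $1$, so it exceeds $e-c/2$ at some fixed $x\in(0,1)$. Taking $v=xu$ shows that the maximum of $G$ on the ball is interior.

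**Part (III).** The clamped entropy is continuous in $h$ and equals $\log k$ at $h=0$. Let $\|h\|=d^{-1/2}$, and let $\tilde\pi$ be the renormalized policy on the top $k$ tokens. On these tokens, $z_a=\log(k\tilde\pi_a)$ differs from $\theta_a$ by a constant.

By fact 3, at most $\alpha n/2\le k/2$ of them have $|z_a|\le\alpha/(4\sqrt d)$. By Lemma 2, the clamped entropy is thus at most $\log k-\alpha^2/(128d)$. Hence
$$G(h)-G(0)\le\frac3n-\frac{c\alpha^2}{128n}<0.$$
The maximum on the ball is again interior, and $\pi_h(b)\le3/n$ there. ∎

#### A.3.4 Proof of Proposition 1

Let $X$ be the trap and $h_0$ its starting point. For $i\le d$, let $q^i$ be the policy whose hidden vector is a small nonzero multiple of the $i$-th basis vector.

By symmetry, the gradient of $R$ along the simplex vanishes at the uniform policy. For small enough multiples, the hidden vectors therefore lie in $\Omega_B$, and $r^i=\frac12\mathbf 1-\nabla R(q^i)$ lies in $[0,1]^n$. By strict concavity, $q^i$ is the unique maximizer of $\langle r^i,\cdot\rangle+R$ on the whole simplex. For each $i$, add $\ell$ queries with reward $r^i$ and initial policy $q^i$.

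Suppose escape is possible for every $\ell$. Stop each path when the original query has a policy $\pi^\ell\in\partial X$. The added queries cannot gain, so the objective of the original query is at least $G(h_0)$. Its gain is bounded independently of $\ell$, so the added queries lose $O(1)$ in total. For each $i$, some copy thus loses $O(1/\ell)$, and its policy $q^{i,\ell}$ converges to $q^i$.

The vectors $\mathbf 1,\log q^1,\dots,\log q^d$ form a basis of $E$. For large $\ell$, the vectors $\mathbf 1,\log q^{1,\ell},\dots,\log q^{d,\ell}$ are therefore independent, and they span the corresponding space of the trained head. The bounded vectors $\log\pi^\ell$ have bounded coordinates in these converging bases.

A subsequence of $\pi^\ell$ thus converges to a policy $\pi_h\in\partial X$ of the original head, with $h\in\Omega_B$ and $G(h)\ge G(h_0)$. This contradicts the definition of a trap. ∎

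### A.4 Proofs for Section 4

#### A.4.1 Proof of Proposition 2

We may take $M$ to be an integer. With the stated probability, all rows have norm at most $1$, and
$$\tfrac34\|x\|^2\le\|2W^\top x\|^2\le\tfrac54\|x\|^2$$
for all $2M$-sparse $x$ (Baraniuk et al., 2008). By Candès (2008, Lemma 2.2), this implies
$$\|x_P\|_1\le\tfrac{\sqrt2}3\|x_{P^c}\|_1\le\tfrac12\|x_{P^c}\|_1\qquad\text{whenever }W^\top x=0\text{ and }|P|\le M.$$

Consider the box $Y=\{y:y=1\text{ on }P,\ |y_a|\le\frac12\text{ off }P\}$. If it missed $\operatorname{range}(W)$, some $x$ with $W^\top x=0$ would satisfy $\min_{y\in Y}\langle x,y\rangle>0$. But this minimum is $\sum_{a\in P}x_a-\frac12\|x_{P^c}\|_1\le0$. So some $y\in Y$ lies in the range, and $2y-2\cdot\mathbf 1$ has the required form.

Finally, the projection of $W$ onto $\mathbf 1^\perp$ is an $(n-1)\times d$ Gaussian matrix in orthonormal coordinates. As $d\le n/4$, its least singular value is at least $c\sqrt{n/d}$ with the stated probability. The projection of $Wu$ has norm at most $\sqrt n\operatorname{osc}(Wu)$, so $\|u\|\le C\sqrt d\operatorname{osc}(Wu)$. ∎

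#### A.4.2 Proof of Theorem 4

Fix $h$, and take $g,\mu,A$ from Lemma 3. We first find $u$ with
$$\langle g,Wu\rangle\ge\mu,\qquad\operatorname{osc}(Wu)\le3.\tag{A.6}$$
If $g=0$, take $u=0$. If $g$ has at most $9m/\lambda$ positive entries, apply neighborliness to their index set. Otherwise, by Lemma 3(i), apply it to the negative entries and change the sign of $u$. Additive constants do not matter because $g$ sums to zero.

By (A.1), $\Psi$ is convex and its derivative along $u$ is at most $\operatorname{osc}(Wu)$. Also
$$\operatorname{osc}(Wh)\le\max_a\log\frac1{\pi_h(a)}\le\Psi(h)\le\operatorname{osc}(Wh)+2\log n.\tag{A.7}$$

Put $h^*=\frac32Au$. Then $\operatorname{osc}(Wh^*)\le5A$ and $\Psi(h^*)\le7A$. By (A.6) and Lemma 3(ii), $\langle g,W(h^*-h)\rangle\ge0$. Convexity of $\Psi$ now gives
$$\langle\nabla G(h),h^*-h\rangle\ge\rho\big(\Psi(h)-7A\big).\tag{A.8}$$

**Part (I).** We have $\|h^*-h\|\le L(\Psi(h)+5A)$. So (A.8) gives $\Psi(h)-7A\le(\Psi(h)+5A)/13$, that is, $\Psi(h)\le8A$. By (A.7), every token has probability at least $(t/n)^8$.

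Next, (A.6) gives
$$\mu-3\rho\le\langle\nabla G(h),u\rangle\le3L\tau\le\rho,$$
so $\mu\le4\rho$. Apply Lemma 3(iii) to a best token $b$, using $g_b\le\mu$:
$$r_b-\langle r,\pi_h\rangle\le\lambda+4\rho(n/t)^8=2\lambda.$$
Finally, $R(h)\ge\lambda\log t-8\rho A$, and $8\rho A=2\lambda Ae^{-8A}\le\lambda$.

**Part (II).** By (A.7), $h^*\in\Omega_B$. At a local maximizer on this convex set, the left side of (A.8) is nonpositive. Hence $\Psi(h)\le7A<B$, and $h$ is interior. Its gradient vanishes, so part (I) applies. ∎

#### A.4.3 Proof of Corollary 1

Theorem 1 with $|S|=m$ and $\varepsilon=1/4$ gives a $1/2$-trap unless $m\le7200(d+1)(B+1)^2$. This is the lower bound on $d^*$. The bound for Shannon bonuses is Theorem 2(II).

For the upper bound, take $\lambda=1/25$ and $M=225m$. Then $7\log(n/t)=7\log(200mn)\le21\log n<B$. If Proposition 2 permits some width for this $M$, use a head of the least such width. Otherwise $n=O(m\log(en/m))$, and we use a head of width $n-1$, which is neighborly for every $M$.

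A $1/10$-trap would contain a local maximizer. By Theorem 4(II), its gap would be at most $2/25$, a contradiction. ∎

#### A.4.4 Proof of Theorem 5

Use the superscript $j$ for iteration $j$. Since $R\le0$, backward induction gives $0\le U^j(s)\le V^{\pi^j}(s)\le1$. In particular $U^j(sa)=0$ unless $a$ is viable. So each $G_s^j$ is an objective with an $m$-sparse reward.

We claim that $U^{j+1}(s)\ge U^j(s)$ for every $s$. This holds at complete responses. If it holds at all children of $s$, then Lemma 4 gives
$$G_s^{j+1}(h_s^{j+1})\ge G_s^j(h_s^{j+1})\ge G_s^j(h_s^j)+\tfrac1{32}\|\nabla G_s^j(h_s^j)\|^2,$$
so it holds at $s$ as well.

The values $G_s^j(h_s^j)$ lie in $[-\Gamma,1]$. At each prefix, the gradient norm therefore exceeds $\tau$ in fewer than $32(1+\Gamma)/\tau^2$ iterations.

Let $s_0,\dots,s_H$ be the prefixes of an optimal response. There is some $j\le J$ at which the gradient norm is at most $\tau$ at all of $s_0,\dots,s_{H-1}$. By Theorem 4(I),
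$$U^j(s_i)\ge U^j(s_{i+1})-\lambda\big(3+\log(1/t)\big)\qquad\text{for }0\le i<H.$$
Sum over $i$, and use $U^j(s_H)=V^*(s_0)$ and $V^{\pi^J}(s_0)\ge U^J(s_0)\ge U^j(s_0)$. ∎
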